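# Penalized likelihood when there is no density: Silverman's estimator on an unknown manifold

Claude

*Autonomous unpublished manuscript*

**Abstract.** The roughness penalized log-density estimator is analyzed for observations that lie on an unknown smooth $d$-dimensional submanifold of the $D$-dimensional torus and have a positive continuous density there. Suppose the penalty has order $m>D/2+2$ and its weight $\lambda$ tends to zero slowly enough. Then the estimator is asymptotically a Gaussian tube of width $\lambda^{1/4}$ about the manifold, with the correct distribution along it. The cross section solves a log-determinant variational problem, and the fitted penalty converges to $(D-d)/4$.

For a density of Hölder smoothness $s$, large $m$ and suitably chosen $\lambda$, the estimator attains rates that are minimax even when the manifold is known. These are $n^{-s/(2s+d)}$ in Hellinger distance after projection and, for $d\ge3$, $n^{-(s+1)/(2s+d)}$ in Wasserstein distance. They are proved when $s\le1$, when $d\le2$, and otherwise under a nondegeneracy condition. With Gaussian noise or blurring of suitable polynomially small size, corresponding rates hold for every $s$ without that condition.

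*Key words and phrases.* Penalized likelihood, singular distribution, manifold, spectral analysis, rates of convergence.

## 1. Introduction

Roughness penalties for likelihoods go back to Good and Gaskins (1971). Silverman (1982) placed the penalty on the logarithm of the density, which gives an unconstrained convex problem. Let $Y_1,\dots,Y_n$ be a sample from a distribution $P$ on $\mathbb T=\mathbb R^D/\mathbb Z^D$, with empirical distribution $P_n$, and write $P\zeta=\int\zeta\,dP$. For an integer $m>D/2$, let $\theta_{n\lambda}$ minimize

$$l_{n\lambda}(\theta)=\log\int e^\theta-P_n\theta+\lambda J(\theta),\qquad J(\theta)=\tfrac12\|\theta\|^2=\tfrac12\int|\nabla^m\theta|^2,\tag{1.1}$$

over the Sobolev space $W_2^m(\mathbb T)$. With $f_\theta=e^\theta/\int e^\theta$, the density estimator is $f_{n\lambda}=f_{\theta_{n\lambda}}$.

Cox and O'Sullivan (1990) gave a general first order theory for estimators of this kind. They linearize near a true parameter $\theta_0$, assuming that the Hessian of the limiting likelihood stays comparable to a fixed operator. The estimator then behaves like a linear smoother. Later treatments, such as Gu and Qiu (1993) and Huang and Su (2021), also start from a true log-density.

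Multivariate data often lie on or near a set of lower dimension. If $P$ is carried by a submanifold, there is no $\theta_0$ and the limiting likelihood is unbounded. Densities can then have arbitrarily high likelihood while converging to the wrong distribution on the manifold [Loaiza-Ganem, Ross, Cresswell and Caterini (2022)]. This paper gives a first order theory for (1.1) in that situation. The estimator finds both the manifold and the distribution on it, although its penalty is isotropic and knows nothing of the geometry.

### 1.1. Main results

Let $M\subset\mathbb T$ be a compact $C^\infty$ submanifold without boundary, of dimension $1\le d<D$, and put $k=D-d$. Suppose $P$ has a positive continuous density $p$ with respect to volume on $M$. Define

$$\epsilon=\lambda^{1/2},\qquad h=\lambda^{1/(2m-k)},\qquad V_{n\lambda}=-\epsilon\,\theta_{n\lambda}.$$

We write $H^2(f,g)=\int(\sqrt f-\sqrt g)^2$ for squared Hellinger distance and $W_1$ for Wasserstein distance. The image of $f$ under a measurable nearest point map $\pi:\mathbb T\to M$ is denoted $\pi f$.

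For $y\in M$, let $\nabla_\perp^2V(y)$ be the Hessian of $V$ restricted to the normal space at $y$. When $m>D/2+2$, the functional

$$F(V)=\tfrac12\|V\|^2-\tfrac12P\log\det\nabla_\perp^2V\tag{1.2}$$

has a unique minimizer $V_*$ on the cone

$$K=\{V\in W_2^m(\mathbb T):V\ge0,\ V=0\text{ on }M\}.$$

The matrix $A=\nabla_\perp^2V_*$ is nonsingular almost everywhere on $M$ (Lemma 3.1).

**Theorem 1.1** (First order limit). *Let $m>D/2+2$, $\lambda\to0$ and $nh^d\to\infty$. Let $P_\lambda$ be the distribution of*

$$Y+\lambda^{1/4}A(Y)^{-1/2}Z,$$

*where $Y\sim P$ and, given $Y$, $Z$ is standard Gaussian in the normal space at $Y$. Then*

$$EH^2(f_{n\lambda},P_\lambda)\to0\qquad\text{and}\qquad E\|V_{n\lambda}-V_*\|^2\to0.$$

*Moreover, $4\lambda J(\theta_{n\lambda})\to D-d$ in probability.*

The estimator thus has two scales. Its bandwidth along $M$ is $h$, while its width across $M$ is the much smaller quantity $\lambda^{1/4}=h^{(2m-k)/4}$. An ordinary kernel estimator has the same scale in both directions.

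For the rates, suppose $s>0$ and $\|\log p\|_{C^s(M)}\le B$, and put

$$e_n^2=h^{2s}+(nh^d)^{-1}.$$

**Theorem 1.2** (Rates for exact data). *Let $m\ge3D+120(s+1)$, and assume one of the following:*

*(a) $s\le1$;*

*(b) $d\le2$;*

*(c) $A\ge aI$ on $M$ for some $a>0$.*

*Then for all sufficiently small $\lambda$ and all $n\ge h^{-d}$,*

$$E\{H^2(\pi f_{n\lambda},P)+\|V_{n\lambda}-V_*\|^2\}\le Ce_n^2.$$

*If $d\ge3$, then also $EW_1(f_{n\lambda},P)\le Che_n$. The constant and the threshold for $\lambda$ depend only on $M,m,s,B$ and, in case (c), $a$.*

**Theorem 1.3** (Rates for noisy or blurred data). *Fix any $s>0$ and $b>1$. Let $\sigma=h^b$, $m>D/2$ and $m\ge s+2b+k/2$. In (1.1), replace $P_n$ by either*

*(i) the empirical distribution of $Y_i+\sigma Z_i$, with independent $N(0,I_D)$ errors $Z_i$; or*

*(ii) the convolution $P_n*N(0,\sigma^2I_D)$.*

*Let $f^\sigma$ be the density of $P*N(0,\sigma^2I_D)$ on $\mathbb T$. Then for all sufficiently small $\lambda$ and all $n\ge h^{-d}$,*

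$$EH^2(f_{n\lambda},f^\sigma)\le Ce_n^2.$$

*If $d\ge3$, then also $EW_1(f_{n\lambda},P)\le C(he_n+\sigma)$. The constant and the threshold depend only on $M,m,s,B,b$.*

With $h=n^{-1/(2s+d)}$, the Hellinger rate in both theorems is $n^{-s/(2s+d)}$. The Wasserstein rate is $n^{-(s+1)/(2s+d)}$, provided $b\ge s+1$ in Theorem 1.3. There are no logarithmic factors, and an estimator that is told $M$ cannot do better (Section 4.5).

The Wasserstein rate on an unknown manifold is due to Divol (2022), who fits the manifold by local polynomials and then smooths along the fit. Tang and Yang (2023) use local generative models, and Azangulov, Deligiannidis and Rousseau (2024) treat diffusion models. These works allow manifolds of finite smoothness. Chae, Kim, Kim and Lin (2023) analyze nonconvex likelihood methods for singular distributions, and the device of perturbing the data, used in Theorem 1.3, appears there.

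Berenfeld, Rosa and Rousseau (2022) obtain Hellinger rates near a manifold for general noise profiles. Even for very smooth profiles their bound contains a term $(n\sigma^d)^{-1/2}$, which is absent from Theorem 1.3. Farghly, Potaptchik, Howard, Deligiannidis and Pidstrigach (2025) show that convolving the logarithm of a kernel estimate approximately respects a manifold, which is close in spirit to the present work. We know of no earlier limit theorem or optimal rate for (1.1) with singular data.

Three limitations should be noted. The bound on $m$ in Theorem 1.2 is very large and has not been optimized. The optimal $\lambda$ depends on $s$ and $d$, and its choice from the data is not studied. For exact data with $d\ge3$ and $s>1$, we do not know whether condition (c) can be dropped.

### 1.2. Informal description of the analysis

The function $\theta=-V/\epsilon$ with $V\in K$ concentrates mass near $M$. Laplace's method [Hwang (1980)] suggests that, after adjusting the mass along $M$, its penalized likelihood is $F(V)$ plus a constant. We therefore expand about the divergent function $-V_*/\epsilon$.

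Let $Q$ blur each observation in the normal directions, with covariance close to $\epsilon A^{-1}$. Up to a constant and small remainders, we show that

$$l_{n\lambda}(\theta)\approx\Big\{\log\int e^\theta-P_nQ\theta\Big\}+\tfrac12\|V-V_*\|^2+G(V),\qquad V=-\epsilon\theta,$$

where $G$ is linear and nonnegative on $K$. The first two terms are a penalized likelihood for blurred data, which do have a density. They are controlled by a spectral bound that needs no comparison of Hessians.

The main difficulty is the last term, since $V_{n\lambda}$ need not belong to $K$. Compactness handles it in Theorem 1.1. Rates require an interpolation inequality for minimum norm extensions from $M$. Section 2 supplies these tools, Section 3 proves the expansion, and Section 4 deduces the theorems.

## 2. Theoretical framework

### 2.1. Parameter space and geometry

**Assumption A.1.** $M$ and $p$ are as in Section 1.1, and $m>D/2$.

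This assumption holds throughout. Constants $c,C$ do not depend on $n$ or $\lambda$, and $\lambda$ is always taken small. For a positive integer $s$, membership of $C^s$ means that the derivatives of order $s-1$ are Lipschitz.

Additive constants do not affect (1.1), so we work in

$$\Theta=\Big\{\theta\in W_2^m(\mathbb T):\int_M\theta=0\Big\},\qquad\langle\theta,\zeta\rangle=\int\nabla^m\theta\cdot\nabla^m\zeta.$$

This is a Hilbert space, continuously embedded in $C^q$ for $q<m-D/2$. The functional (1.1) is continuous, strictly convex and coercive on $\Theta$, so it has a unique minimizer. Let $\hat P$ denote the measure used in (1.1), either $P_n$ or one of its replacements in Theorem 1.3. The score equation is

$$\int\zeta f_{n\lambda}=\hat P\zeta+\epsilon\langle V_{n\lambda},\zeta\rangle,\qquad\zeta\in W_2^m.\tag{2.1}$$

Let $d_M$ be distance to $M$ and $M_t=\{d_M\le t\}$. In a fixed tube about $M$, the map $\pi$ is smooth, each point is uniquely $x=y+\nu$ with $\nu$ normal at $y\in M$, and

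$$dx=\{1+O(|\nu|)\}\,d\nu\,dy.\tag{2.2}$$

A function on $M$ is extended to $\mathbb T$ by composing it with $\pi$ and multiplying by a fixed smooth cutoff equal to one near $M$. We keep the same symbol for the extension. Fix a smooth $\rho$ with

$$\rho=\tfrac12d_M^2\ \text{ near }M,\qquad cd_M^2\le\rho\le\min(1,d_M^2).$$

Then $\rho\in K$ and $\nabla_\perp^2\rho=I$.

### 2.2. A spectral bound for the random error

Let $(Y_i,X_i)$ be independent, identically distributed pairs, where $X_i$ has a bounded density $f$. Let $\tilde P$ be either the empirical distribution of the $X_i$ or its conditional expectation given the $Y_i$. Define the trace class operator $U$ on $\Theta$ by $\langle\zeta,U\zeta\rangle=\int\zeta^2f$. For a fixed $\theta_*\in\Theta$, put

$$\Delta=\sup_{\theta\in\Theta}\Big\{H^2(f,f_\theta)-\tilde P\log\frac f{f_\theta}-\frac\lambda4\|\theta-\theta_*\|^2\Big\}.\tag{2.3}$$

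The next lemma belongs to the family of resolvability bounds [Barron and Cover (1991), Zhang (2006), Brinda and Klusowski (2018)]. Its proof uses the Gaussian perturbation device of PAC-Bayesian analysis [Catoni (2007)].

**Lemma 2.1.** $E\Delta\le n^{-1}\log\det(I+U/\lambda)$.

*Proof.* By conditional Jensen's inequality, it suffices to treat the empirical distribution of the $X_i$. Put $u_\theta=(\theta-\log f)/2$ on $\{f>0\}$. Since $H^2(f,f_\theta)\le-2\log\int\sqrt{ff_\theta}$,

$$H^2(f,f_\theta)-\tilde P\log(f/f_\theta)\le2\Big\{\tilde Pu_\theta-\log\int e^{u_\theta}f\Big\}.\tag{2.4}$$

Let $\phi_i$ be an orthonormal eigenbasis of $U$, with eigenvalues $\omega_i$. First restrict to $\theta=\theta_*+\sum_{i\le q}t_i\phi_i$, and write $u_t$ for $u_\theta$. Let $\mu$ be the law $N(0,4I/(n\lambda))$ on $\mathbb R^q$. Let $\mu_t$ be Gaussian with mean $t$ and independent coordinates of variances $s_i^2=4/\{n(\lambda+\omega_i)\}$. Set

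$$v=\tfrac18\sum_{i\le q}s_i^2\phi_i^2,\qquad S(t)=n\Big\{\tilde P(u_t-v)-\log\int e^{u_t-v}f\Big\}.$$

Then $Ee^{S(t)}=1$, so $R=\log\int e^Sd\mu$ satisfies $ER\le0$. Also $\int e^{u_{t'}-v}\,d\mu_t(t')=e^{u_t}$. Jensen's inequality and the variational formula for relative entropy give, simultaneously for all $t$,

$$n\Big\{\tilde Pu_t-\tilde Pv-\log\int e^{u_t}f\Big\}\le\int S\,d\mu_t\le\mathrm{KL}(\mu_t,\mu)+R.$$

Here

$$\mathrm{KL}(\mu_t,\mu)=\frac{n\lambda}8|t|^2+\frac12\sum_{i\le q}\Big\{\log\Big(1+\frac{\omega_i}\lambda\Big)-\frac{\omega_i}{\lambda+\omega_i}\Big\},\qquad nE\tilde Pv=\frac12\sum_{i\le q}\frac{\omega_i}{\lambda+\omega_i}.$$

Multiply by $2/n$ and use (2.4) to obtain the bound for the restricted supremum. Continuity in $\theta$ and monotone convergence as $q\to\infty$ complete the proof. □

**Lemma 2.2.** *If the distance from $X_1$ to $Y_1$ exceeds $h$ with probability at most $\lambda$, then $E\Delta\le C/(nh^d)$.*

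*Proof.* We use piecewise polynomial approximation as in Birman and Solomyak (1967). Write $U=U'+U''$, where $U'$ comes from the event that the distance is at most $h$. Then $\operatorname{tr}U''\le C\lambda$, so $U''$ adds at most $C$ to the log-determinant.

Let $j_h$ be the largest $j$ with $2^{-j}\ge h$, and let $t=2^{-j}$ with $0\le j\le j_h$. The measure defining $U'$ is carried by $O(t^{-d})$ dyadic cubes of side $t$, each of mass $O(t^d)$. Consider the functions that are $L_2$-orthogonal, on every such cube $I$, to the polynomials of degree less than $m$. They form a subspace of codimension $O(t^{-d})$. On it, the scaled Sobolev–Poincaré inequality gives

$$\sup_I\theta^2\le Ct^{2m-D}\int_I|\nabla^m\theta|^2.\tag{2.5}$$

Hence $\langle\theta,U'\theta\rangle\le Ct^{2m-k}\|\theta\|^2$ there, and at most $C2^{jd}$ eigenvalues of $U'$ exceed $C2^{-j(2m-k)}$.

For $j=j_h$, (2.5) also bounds the trace of the compression of $U'$ to this subspace by $Ch^{2m-D}=C\lambda h^{-d}$. By interlacing, the same bound holds for the sum of all eigenvalues after the first $Ch^{-d}$. Therefore

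$$\log\det(I+U'/\lambda)\le C\sum_{j\le j_h}2^{jd}(j_h-j+1)+Ch^{-d}\le Ch^{-d}.\qquad\square$$

### 2.3. Approximation near the manifold

Let $\kappa$ be smooth and supported in the unit ball of $\mathbb R^D$, with integral one and vanishing moments of orders $1,\dots,m$. Put $\kappa_j(x)=2^{jD}\kappa(2^jx)$ for $j\ge0$, and $\kappa_{-1}=0$. For $j\ge1$,

$$\kappa_j-\kappa_{j-1}=\operatorname{div}\Gamma_j,\qquad\Gamma_j(x)=2^{j(D-1)}\Gamma(2^jx),\tag{2.6}$$

for a smooth, compactly supported vector field $\Gamma$.

Let $\chi$ be smooth and nonincreasing, equal to one on $[0,1]$ and zero on $[2,\infty)$. Put $\chi_j=\chi(4^j\rho)$. Then $\chi_0\equiv1$, and $\chi_j$ equals one on $M_{2^{-j}}$, vanishes outside $M_{C2^{-j}}$, and has $i$th derivatives $O(2^{ij})$. Define

$$T_hg=\sum_{j=0}^{j_h}\chi_j\cdot\{(\kappa_j-\kappa_{j-1})*g\}.\tag{2.7}$$

**Lemma 2.3.** *Suppose $m-k/2>\max(s,1)$.*

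*(i) $\|T_hg\|_{C^i}\le Ch^{-i}\|g\|_\infty$ for $i=0,1,2$, and $\|T_hg\|_{C^1}\le C\|g\|_{C^1}$.*

*(ii) $|T_hg-g|\le C(h+d_M)^s\|g\|_{C^s}$ and $\epsilon\|T_hg\|\le Ch^s\|g\|_{C^s}$.*

*(iii) For a continuously differentiable $w$ on $M$, extended as in Section 2.1,*

$$\|T_hw-w\|_{L_2(M)}+\epsilon\|T_hw\|\le Ch\|w\|_{W_2^1(M)}.$$

*Proof.* Summation by parts expresses $T_hg(x)$ as a convex combination of values $\kappa_j*g(x)$ with $2^{-j}\le2\{h+d_M(x)\}$. This proves the case $i=0$ and the first bound in (ii). For $i=1,2$, differentiate (2.7). The last bound in (i) follows from

$$\nabla T_hg=T_h\nabla g+\sum_{1\le j\le j_h}\nabla\chi_j\,\{(\kappa_j-\kappa_{j-1})*g\},$$

since the $\nabla\chi_j$ have disjoint supports.

The $j$th term of (2.7) has $m$th derivatives $O(2^{j(m-s)})\|g\|_{C^s}$ and a support of volume $O(2^{-jk})$. Summing the norms and using $\epsilon=h^{m-k/2}$ completes (ii).

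For (iii), normalize $\|w\|_{W_2^1(M)}=1$. Then $\int_{M_t}|\nabla w|^2\le Ct^k$. By (2.6) and Young's inequality, the $j$th term has norm $O(2^{j(m-1-k/2)})$, so $\epsilon\|T_hw\|\le Ch$. On $M$ we have $T_hw=\kappa_{j_h}*w$, whence

$$\|T_hw-w\|_{L_2(M)}\le Ch\sup_{|z|\le2h}\|\nabla w(\cdot+z)\|_{L_2(M)}.$$

The supremum is bounded because, for small $z$, the map $y\mapsto\pi(y+z)$ is a diffeomorphism of $M$ close to the identity. □

### 2.4. An interpolation inequality

Suppose $m\ge2D+4$. Let $N\subset\Theta$ be the closed subspace of functions that vanish on $M$ together with their gradients. Let $\Pi$ be the orthogonal projection onto $N^\perp$. Thus $\Pi V$ is the function of least norm having the same values and gradient on $M$ as $V$. Put

$$|V|_M=\sup_M(|V|+|\nabla V|).$$

**Lemma 2.4.** *For all $V\in\Theta$,*

$$\|\Pi V\|_{C^2}\le C|V|_M^{1/3}\|V\|^{2/3}.$$

What matters below is that the exponent does not deteriorate as $m$ grows. The proof combines duality with the method of obtaining regularity from smooth dependence on a parameter [Angenent (1990)].

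*Proof.* On $\Theta$, the $C^2$ norm is controlled by the second derivatives. Fix a point $x$ and a second derivative $\partial^\alpha$, and let $\psi\in\Theta$ represent $\theta\mapsto\partial^\alpha\theta(x)$. Its Fourier coefficients are $O(|\xi|^{2-2m})$. Hence $\psi$ is bounded in $W_2^{m+j}$, uniformly in $x$, where $j=m-D-2\ge m/2$. We must bound

$$\Lambda(V)=\langle V,\Pi\psi\rangle=\partial^\alpha\Pi V(x).$$

The middle expression defines $\Lambda$ on all of $W_2^m$, and $\Lambda$ vanishes on $N$.

Extend the tangential projections of the $D$ coordinate vectors to smooth vector fields $v_i$ on $\mathbb T$. Let $\Phi_z$ be the time one flow of $\sum z_iv_i$, for $|z|\le1$. It preserves $M$, so composition with it preserves $N$. Define

$$a_z(V,\zeta)=\langle V\circ\Phi_z,\zeta\circ\Phi_z\rangle,\qquad\psi_z=\psi\circ\Phi_z^{-1},\qquad u_z=(\psi-\Pi\psi)\circ\Phi_z^{-1}\in N.$$

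By the chain rule and a change of variables, $a_z$ is a sum of integrals of products of derivatives of orders at most $m$, with coefficients smooth in $z$ and the space variable. It is therefore a smooth family of bounded forms on $W_2^m$, uniformly coercive on $N$. Also $z\mapsto\psi_z$ has $j$ bounded continuous derivatives in $W_2^m$. Now

$$\Lambda(V\circ\Phi_z)=a_z(V,\psi_z-u_z).\tag{2.8}$$

The left side vanishes for $V\in N$. Thus $u_z$ is the unique solution in $N$ of $a_z(\zeta,u_z)=a_z(\zeta,\psi_z)$ for all $\zeta\in N$. Operator inversion is smooth, so $z\mapsto u_z$ also has $j$ bounded continuous derivatives. Consequently the derivatives of (2.8) in $z$, up to order $j$, are $O(\|V\|)$.

For small $t>0$, let $S_tV=\int\kappa(z)\,V\circ\Phi_{tz}\,dz$. The vanishing moments of $\kappa$ give

$$|\Lambda(V)-\Lambda(S_tV)|\le Ct^j\|V\|.\tag{2.9}$$

For $y\in M$, the map $z\mapsto\Phi_z(y)$ is a submersion into $M$ near $z=0$. Locally in $y$, we may therefore replace $d$ of the integration variables by $y'=\Phi_{tz}(y)$, both in $S_tV(y)$ and in

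$$\nabla S_tV(y)=\int\kappa(z)\,\{\nabla\Phi_{tz}(y)\}^{T}\,\nabla V(\Phi_{tz}(y))\,dz.$$

Afterwards $y$ appears only in smooth factors, and each differentiation costs $O(1/t)$. So the restrictions of $S_tV$ and $\nabla S_tV$ to $M$ have $C^m(M)$ norms at most $Ct^{-m}|V|_M$.

Multiply $S_tV(\pi x)+\nabla S_tV(\pi x)\cdot(x-\pi x)$ by the fixed cutoff. The result differs from $S_tV$ by an element of $N$ and has norm at most $Ct^{-m}|V|_M$. Together with (2.9), this yields

$$|\Lambda(V)|\le C\{t^j\|V\|+t^{-m}|V|_M\}.$$

Take $t=c(|V|_M/\|V\|)^{1/(j+m)}$, and use $j/(j+m)\ge1/3$ and $|V|_M\le C\|V\|$. □

## 3. General expansion results

This section concerns exact data, and the following is assumed throughout it.

**Assumption A.2.** $m>D/2+2$ and $nh^d\ge1$.

Fix $0<\gamma\le1$ with $2+\gamma<m-D/2$, and write $L=\log(1/\epsilon)$.

### 3.1. The limiting problem

**Lemma 3.1.** *The functional $F$ has a unique minimizer $V_*$ on $K$, and $\|V_*\|^2=k/2$. The matrix $A$ is nonsingular almost everywhere, and*

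$$\langle V_*,V\rangle\ge\tfrac12P\operatorname{tr}(A^{-1}\nabla_\perp^2V)\quad(V\in K),\qquad P\operatorname{tr}A^{-1}\le C.\tag{3.1}$$

*If $m\ge2D+4$, then*

$$|\langle V_*,\zeta\rangle|\le C\|\zeta\|_{C^2}^{1/3}\|\zeta\|^{2/3},\qquad\zeta\in W_2^m.\tag{3.2}$$

*If in addition $d\le2$, then $A\ge cI$, where $c$ depends on $p$ only through $\min p$.*

*Proof.* We have $F(\rho)<\infty$ and $\log\det\nabla_\perp^2V\le k\log(C\|V\|)$, so $F$ is proper and coercive. It is strictly convex, and weakly lower semicontinuous by Fatou's lemma. This gives existence and uniqueness. Since $F(V_*)<\infty$, $\det A>0$ almost everywhere.

Differentiating $F(tV_*)$ at $t=1$ gives $\|V_*\|^2=k/2$. For $V\in K$, the right derivative of $F(V_*+tV)$ at zero is nonnegative. Monotone convergence of the difference quotients gives the first inequality in (3.1). Taking $V=\rho$ gives the second.

If $\zeta\in N$, then $C\|\zeta\|_{C^2}\rho\pm\zeta\in K$. Since $\langle V_*,\cdot\rangle\ge0$ on $K$, we get $|\langle V_*,\zeta\rangle|\le C\|\zeta\|_{C^2}$. For general $\zeta$, subtract a constant so that $\zeta\in\Theta$. Because $V_*\in N$, we have $\langle V_*,\zeta\rangle=\langle V_*,\zeta-\Pi\zeta\rangle$, and Lemma 2.4 gives (3.2).

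Finally, let $a_0$ be the least eigenvalue of $A$ over $M$, attained at $y_0$. In a smooth local orthonormal frame, $A$ has bounded second derivatives. If $e$ is the corresponding eigenvector, then $e^TA(y)e$ is minimized at $y_0$, so it is at most $a_0+C|y-y_0|^2$. By (3.1), the integral of $(a_0+C|y-y_0|^2)^{-1}$ over a ball of fixed radius in $M$ is bounded. For $d\le2$ this forces $a_0\ge c$. □

For $0<\delta\le1$, define

$$\Sigma=(A+\delta I)^{-1},\qquad G(V)=\langle V_*,V\rangle-\tfrac12P\operatorname{tr}(\Sigma\nabla_\perp^2V).$$

Since $\Sigma\le A^{-1}$, Lemma 3.1 gives, with constants independent of $\delta$,

$$G\ge0\text{ on }K,\qquad|G(V)|\le C\|V\|,\qquad G(V_*)=\tfrac12\delta P\operatorname{tr}\Sigma\le C\delta.\tag{3.3}$$

### 3.2. Preliminary bounds on the estimator

**Lemma 3.2.** *For every sample, $\|V_{n\lambda}\|^2\le CL$. There is an event $\Omega_n$, whose complement has probability smaller in order than every power of $h$, on which*

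$$\sup_M\big(V_{n\lambda}-\min_{\mathbb T}V_{n\lambda}\big)\le CLh^{q/2}\tag{3.4}$$

*for each integer $1\le q<m-D/2$. The same bound then holds for $-\min V_{n\lambda}$ and $\sup_M|V_{n\lambda}|$.*

*Proof.* Write $V=V_{n\lambda}$ and $R=V-\min V$. Every $\theta$ has Lipschitz constant at most $C\|\theta\|$, so $\int e^{\theta-\max\theta}\ge c(1+\|\theta\|)^{-D}$. The inequality $l_{n\lambda}(\theta_{n\lambda})\le l_{n\lambda}(0)=0$ therefore gives

$$\tfrac12\|V\|^2+P_nR/\epsilon\le C+D\log(1+\|V\|/\epsilon).$$

Hence $\|V\|^2\le CL$ and $P_nR\le C\epsilon L$.

Put $t=h^{1/2}$, and cover $M$ by $O(t^{-d})$ geodesic balls of radius $t$. Let $\Omega_n$ be the event that each contains at least $cnt^d$ observations. Since $nt^d\ge t^{-d}$, Chernoff's bound gives $\Pr(\Omega_n^c)\le Ct^{-d}\exp(-ct^{-d})$. On $\Omega_n$, select in each ball a point where

$$R\le Ct^{-d}\epsilon L=CLh^{m-D/2}.$$

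We now use a norming set argument [Jetter, Stöckler and Ward (1999)]. Given $y\in M$, take the Taylor polynomial of $R|_M$ of degree $q-1$ in a chart at $y$. On the ball of radius $C_1t$, its error is $O(t^q\|V\|)$. If $C_1$ is large, Markov's inequality for polynomials shows that its supremum norm on this ball is at most twice its largest absolute value at the selected points in the ball. Thus $R(y)\le C(Lh^{m-D/2}+t^q\|V\|)$, proving (3.4). The last assertion follows from $\int_MV=0$. □

### 3.3. Expansion of the penalized likelihood

Put

$$r=L(\epsilon/\delta)^{1/2},\qquad g=\log p+\tfrac12\log\det(A+\delta I).$$

Let $Q$ be the Markov kernel that sends $y\in M$ to $y+\epsilon^{1/2}\Sigma(y)^{1/2}Z$, where $Z$ is standard Gaussian in the normal space, conditioned on $|Z|\le L$. It moves points by at most $r$. Let $f^\circ$ be the density of $PQ$. For small $r$ we have $\pi f^\circ=P$.

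**Assumption A.3.** The function $\tilde g\in W_2^m$ satisfies, for a fixed $C_0$,

$$\|\tilde g\|_\infty\le C_0L,\qquad\sup_M|\tilde g-g|\le C_0,\qquad\epsilon\|\tilde g\|\le C_0.$$

Also $r\le h$, and $\tau=r^\gamma L^3/\delta+r\|\tilde g\|_{C^1}$ is at most one.

**Theorem 3.1** (Comparison with the blurred distribution). *Under A.1–A.3,*

$$\begin{aligned}&E\{H^2(f_{n\lambda},f^\circ)+\tfrac18\|V_{n\lambda}-V_*\|^2+G(V_{n\lambda})\}\\&\quad\le C\Big\{\delta+\tau+P(\tilde g-g)^2+\lambda\|\tilde g\|^2+\epsilon|G(\tilde g)|+\frac{h^{-d}+\sup_M\operatorname{tr}\Sigma}n\Big\},\end{aligned}\tag{3.5}$$

*where $C$ does not depend on $\delta$ or $\tilde g$.*

*Proof.* We first expand $l_{n\lambda}$, then construct a competitor, and finally compare the competitor with the minimizer.

*Expansion.* Let $V=-\epsilon\theta$ with $\|V\|\le CL$. The conditioned Gaussian has mean zero and covariance $\{1+O(\epsilon)\}I$. Taylor's formula, with $r^{2+\gamma}/\epsilon=r^\gamma L^2/\delta$, gives

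$$Q\theta=\theta-\tfrac12\operatorname{tr}(\Sigma\nabla_\perp^2V)+O(\tau)\quad\text{on }M.$$

Define

$$\bar l(\theta)=P_nQ\log(f^\circ/f_\theta),\qquad\xi_n(V)=\tfrac12(P_n-P)\operatorname{tr}(\Sigma\nabla_\perp^2V).$$

Expanding $\|V\|^2$ about $V_*$, we obtain

$$l_{n\lambda}(\theta)=c_n+\bar l(\theta)+\tfrac12\|V-V_*\|^2+G(V)-\xi_n(V)+O(\tau),\tag{3.6}$$

where $c_n$ does not depend on $\theta$. The functional $\xi_n$ is an average of independent centered elements of the dual of $\Theta$. By (3.1),

$$E\|\xi_n\|^2\le Cn^{-1}P(\operatorname{tr}\Sigma)^2\le Cn^{-1}\sup_M\operatorname{tr}\Sigma.\tag{3.7}$$

*Competitor.* Let

$$\theta^\circ=\tilde g-(V_*+\delta\rho)/\epsilon-\tfrac k2\log(2\pi\epsilon),\qquad V^\circ=-\epsilon\theta^\circ.$$

For $y\in M$ and a normal vector with $|\nu|\le r$,

$$\theta^\circ(y+\nu)=\tilde g(y)-\frac{\nu^T\Sigma(y)^{-1}\nu}{2\epsilon}-\frac k2\log(2\pi\epsilon)+O(\tau).$$

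By (2.2), the same formula with $g$ in place of $\tilde g$ gives $\log f^\circ$ on its support. Outside $M_r$ we have $\delta\rho/\epsilon\ge cL^2$, and so $\theta^\circ\le CL-cL^2$. Integrating over normal spaces gives

$$\int e^{\theta^\circ}\le Pe^{\tilde g-g}+C\tau,\qquad\int f^\circ(\log f^\circ-\theta^\circ)\le P(g-\tilde g)+C\tau.$$

Since $\log x\le x-1$ and $\tilde g-g$ is bounded on $M$,

$$E\bar l(\theta^\circ)=\mathrm{KL}(f^\circ,f_{\theta^\circ})\le C\{P(\tilde g-g)^2+\tau\}.\tag{3.8}$$

Also, by (3.3),

$$\|V^\circ-V_*\|^2\le C(\delta^2+\lambda\|\tilde g\|^2),\qquad G(V^\circ)\le C\delta+\epsilon|G(\tilde g)|.\tag{3.9}$$

*Comparison.* By Lemma 3.2 and A.3, (3.6) applies to both sides of $l_{n\lambda}(\theta_{n\lambda})\le l_{n\lambda}(\theta^\circ)$. Use (2.3) with $f=f^\circ$, $\tilde P=P_nQ$ and $\theta_*=-V_*/\epsilon$. The result is

$$\begin{aligned}&H^2(f_{n\lambda},f^\circ)+\tfrac14\|V_{n\lambda}-V_*\|^2+G(V_{n\lambda})\\&\quad\le\Delta+\bar l(\theta^\circ)+\tfrac12\|V^\circ-V_*\|^2+G(V^\circ)+\xi_n(V_{n\lambda}-V^\circ)+C\tau.\end{aligned}$$

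The term in $\xi_n$ is at most $\frac18\|V_{n\lambda}-V_*\|^2+\|V^\circ-V_*\|^2+C\|\xi_n\|^2$. Take expectations and apply Lemma 2.2 and (3.7)–(3.9). □

## 4. Applications: proofs of the main theorems

### 4.1. The first order limit

Fix $0<\delta\le1$, and choose a fixed smooth $\tilde g$ with $\sup_M|\tilde g-g|\le\delta$. Since $m-k/2>2$, we have $r/h\to0$, and clearly $\tau\to0$. Thus A.3 eventually holds with $C_0=1$, and the right side of (3.5) is at most $C\delta+o(1)$.

There is a $t>0$ such that $G(V)\ge-\delta$ whenever $V\in\Theta$, $\|V\|\le1$ and $V\ge-t$. Otherwise a weak limit of counterexamples would be an element of $K$ with $G<0$. By Lemma 3.2 with $q=1$, this observation eventually applies on $\Omega_n$ to $V_{n\lambda}/(1+\|V_{n\lambda}\|)$. Hence, on $\Omega_n$,

$$-G(V_{n\lambda})\le\delta(1+\|V_{n\lambda}\|)\le C\delta+\tfrac1{16}\|V_{n\lambda}-V_*\|^2.$$

Off $\Omega_n$ we have $|G(V_{n\lambda})|\le CL$, which contributes $o(1)$ to the expectation. Theorem 3.1 now gives

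$$\limsup E\{H^2(f_{n\lambda},f^\circ)+\tfrac1{16}\|V_{n\lambda}-V_*\|^2\}\le C\delta.$$

Hellinger distance does not increase under a common map, and the effect of truncating $Z$ vanishes in the limit. Therefore

$$\limsup H^2(f^\circ,P_\lambda)\le\int_MH^2\big(N(0,\Sigma),N(0,A^{-1})\big)\,dP.$$

The right side tends to zero with $\delta$, by dominated convergence. This proves both limits in Theorem 1.1. Its last assertion follows from $4\lambda J(\theta_{n\lambda})=2\|V_{n\lambda}\|^2$ and $\|V_*\|^2=k/2$. □

### 4.2. Rates for exact data

Assume the conditions of Theorem 1.2. Take

$$\gamma=1,\qquad\delta=h^{2s},\qquad\tilde g=T_hg,\qquad\eta=\epsilon^{1/60}.$$

The bound on $m$ ensures that $\eta\le h^{2s+2}$.

*The systematic error.* We claim that

$$\sup_M|\tilde g-g|\le C,\qquad P(\tilde g-g)^2+\lambda\|\tilde g\|^2\le Ch^{2s},\qquad\sup_M\operatorname{tr}\Sigma\le Ch^{-d}.\tag{4.1}$$

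In cases (b) and (c), $A$ is uniformly positive definite and bounded in $C^s$. Thus $\|g\|_{C^s}\le C$, and Lemma 2.3(ii) gives (4.1).

There remains the case $s\le1$, $d\ge3$. The last bound in (4.1) follows from $\Sigma\le h^{-2}I$. Lemma 2.3(ii) handles $\log p$, so consider $w=\frac12\log\det(A+\delta I)$. A nonnegative function $u$ with bounded $C^2$ norm satisfies Glaeser's inequality $|\nabla u|^2\le Cu$ on interior subsets. Apply it to $e^TAe$ in a local orthonormal frame, where $e$ runs through the eigenvectors at the point considered. If $a_i$ are the eigenvalues there, then

$$|\nabla w|\le C\sum_i\frac{a_i^{1/2}}{a_i+\delta}\le C(\operatorname{tr}\Sigma)^{1/2}.$$

Also $w^2\le C(1+\operatorname{tr}\Sigma)$. Hence $\|w\|_{W_2^1(M)}\le C$ by (3.1), and $\|w\|_{C^1}\le C\delta^{-1/2}\le C/h$. Lemma 2.3(ii) with exponent one gives the first bound in (4.1), and Lemma 2.3(iii) gives the second.

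In every case $\|g\|_\infty\le CL$. By Lemma 2.3(i), $\|\tilde g\|_\infty\le CL$ and $\|\tilde g\|_{C^2}\le\eta^{-2}$. Moreover $r\le\eta^{29}\le h$ and $\tau\le\eta$, so A.3 holds. Finally, (3.1) and (3.2) give

$$\epsilon|G(\tilde g)|\le C\|\epsilon\tilde g\|_{C^2}^{1/3}\le C\eta.$$

The right side of (3.5) is therefore at most $Ce_n^2$.

*Distance from the cone.* It remains to bound $G(V)$ from below, where $V=V_{n\lambda}$. Work on $\Omega_n$ and take $q=m-D$ in Lemma 3.2. Since $m>3D$, the bound in (3.4) is at most $\epsilon^{1/3}$. The nonnegative periodic function $R=V-\min V$ satisfies $|\nabla R|^2\le2\|\nabla^2R\|_\infty R$. It follows that $|V|_M\le CL\epsilon^{1/6}$, and Lemma 2.4 yields

$$\|\Pi V\|_{C^2}\le CL\epsilon^{1/18}.\tag{4.2}$$

Put $V'=V-\Pi V\in N$ and $t=\epsilon^{1/57}$. Then $V'\ge-t^3$ and $\|V'\|_{C^3}\le CL$. Along a unit normal $\nu$ at $y\in M$,

$$V'(y+u\nu)=\alpha u^2+O(Lu^3).$$

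Taking $u=t$ shows that $\alpha\ge-CLt$. Hence $V'\ge-CLt\,d_M^2$ on $M_t$. Outside $M_t$, the same bound follows from $V'\ge-t^3$. Since $Lt=o(\eta)$, we conclude that $V'+\eta\rho\in K$.

Now $\langle V_*,\Pi V\rangle=0$, so (3.1) and (4.2) give $|G(\Pi V)|\le C\eta$. By (3.3),

$$G(V)=G(V'+\eta\rho)-\eta G(\rho)+G(\Pi V)\ge-C\eta.$$

The event $\Omega_n^c$ contributes $O(\eta)$ to $E|G(V)|$. Theorem 3.1 therefore gives

$$E\{H^2(f_{n\lambda},f^\circ)+\|V_{n\lambda}-V_*\|^2\}\le Ce_n^2.\tag{4.3}$$

Since $\pi f^\circ=P$, the first assertion of Theorem 1.2 follows. □

### 4.3. Rates for noisy or blurred data

Assume the conditions of Theorem 1.3. In a fixed small tube about $M$,

$$f^\sigma=(2\pi\sigma^2)^{-k/2}\exp(g_\sigma-\rho/\sigma^2),\qquad\|g_\sigma\|_{C^s}\le C.\tag{4.4}$$

To see this, note that $y\mapsto|x-y|^2/2$ has on $M$ a unique nondegenerate minimum, with value $\rho(x)$. Locally in $x$, the Morse lemma with parameters gives smooth coordinates $y=\Psi(x,w)$, $w\in\mathbb R^d$, in which this function equals $\rho(x)+|w|^2/2$. Insert a smooth cutoff in $w$ that equals one near zero.

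The main part of $e^{g_\sigma(x)}$ is then the $N(0,\sigma^2I_d)$ average of $p(\Psi(x,w))$ times the cutoff and a smooth positive Jacobian. It is bounded in $C^s$ and bounded away from zero. The remaining part, including the other periodic copies of $M$, is $O(e^{-c/\sigma^2})$ in $C^s$. This proves (4.4).

Extend $g_\sigma$ to $\mathbb T$ by a cutoff, and set

$$\theta^\circ=T_hg_\sigma-\rho/\sigma^2-\tfrac k2\log(2\pi\sigma^2).$$

By Lemma 2.3 and the condition on $m$,

$$\lambda\|\theta^\circ\|^2\le C(h^{2s}+h^{2m-k-4b})\le Ch^{2s}.$$

Furthermore,

$$\mathrm{KL}(f^\sigma,f_{\theta^\circ})\le\int\{e^{\theta^\circ}-f^\sigma+f^\sigma(\log f^\sigma-\theta^\circ)\}.$$

On $M_h$ we have $|\theta^\circ-\log f^\sigma|\le Ch^s$, so the integrand is at most $Ch^{2s}f^\sigma$. Outside $M_h$, both $f^\sigma$ and $e^{\theta^\circ}$ are at most $C\sigma^{-D}\exp(-ch^2/\sigma^2)$, while $\log f^\sigma-\theta^\circ\le C\sigma^{-2}$. As $b>1$, the divergence is $O(h^{2s})$.

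Apply (2.3) with $f=f^\sigma$, $\tilde P=\hat P$ and $\theta_*=0$. Comparing the minimizer with $\theta^\circ$ gives

$$H^2(f_{n\lambda},f^\sigma)+\tfrac14\|V_{n\lambda}\|^2\le\Delta+\hat P\log(f^\sigma/f_{\theta^\circ})+\tfrac\lambda2\|\theta^\circ\|^2.$$

Lemma 2.2 applies because $\Pr(\sigma|Z_1|>h)\le\lambda$ for small $\lambda$. Thus

$$E\{H^2(f_{n\lambda},f^\sigma)+\|V_{n\lambda}\|^2\}\le Ce_n^2,\tag{4.5}$$

which proves the first assertion of Theorem 1.3. □

### 4.4. Wasserstein distance

We treat both theorems together, with $d\ge3$. For Theorem 1.2, put $f=f^\circ$, $V_0=V_*$ and $\sigma=0$. For Theorem 1.3, put $f=f^\sigma$ and $V_0=0$. Write $\beta_n=he_n+\sigma$. In either case,

$$W_1(f,P)+EW_1(\hat P,P_n)+\epsilon^{1/2}\le C\beta_n.\tag{4.6}$$

Taking $\zeta=\rho$ in (2.1) and using (4.3) or (4.5) gives $E\int\rho f_{n\lambda}\le C(\sigma^2+\epsilon)$. Hence

$$E\int d_M\,(f_{n\lambda}+f)\le C\beta_n.\tag{4.7}$$

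Let $\phi$ be 1-Lipschitz with $\phi(0)=0$, and put $\zeta=T_h\phi$. By (2.1),

$$\begin{aligned}\int\phi f_{n\lambda}-P\phi={}&\int(\phi-\zeta)(f_{n\lambda}-f)+\Big\{\int(\phi-\zeta)f-P(\phi-\zeta)\Big\}\\&+(\hat P-P_n)\zeta+\epsilon\langle V_{n\lambda},\zeta\rangle+(P_n-P)\zeta.\end{aligned}$$

We show that the supremum over $\phi$ of each term has expectation $O(\beta_n)$.

For the first term, use $|\phi-\zeta|\le C(h+d_M)$, the inequality $\|f_{n\lambda}-f\|_1\le2H(f_{n\lambda},f)$, and (4.7). For the second and third, use $\|\zeta\|_{C^1}\le C$ and (4.6).

For the fourth, Lemma 2.3 gives $\epsilon\|\zeta\|\le Ch$, so

$$\epsilon|\langle V_{n\lambda},\zeta\rangle|\le Ch\|V_{n\lambda}-V_0\|+|\langle V_0,\epsilon\zeta\rangle|.$$

When $V_0=V_*$, (3.2) bounds the last quantity by $C(\epsilon h^{-2})^{1/3}\le C\eta\le Ch^{s+1}$.

For the fifth, all the cutoffs in (2.7) equal one on $M$. By (2.6), level $j\ge1$ contributes at most $\int|(P_n-P)\Gamma_j(\cdot-x)|\,dx$. The integrand vanishes outside a set of volume $O(2^{-jk})$, and its root mean square is $O(n^{-1/2}2^{j(D-1-d/2)})$. Level zero contributes $O(n^{-1/2})$ in the same way. The total expectation is at most

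$$Cn^{-1/2}\sum_{j\le j_h}2^{j(d/2-1)}\le Ch(nh^d)^{-1/2}.$$

Kantorovich duality completes the proofs of Theorems 1.2 and 1.3. □

### 4.5. Optimality of the rates

The lower bounds follow from the usual construction [Tsybakov (2009), Chapter 2; see also Divol (2022)]. Fix $M$ and a density $p_0$ with $\|\log p_0\|_{C^s}<B$, and let $h=n^{-1/(2s+d)}$. Choose on the order of $h^{-d}$ smooth bumps $\psi_i$ of scale $h$ on $M$, with disjoint supports, $\int\psi_i=0$ and $\int\psi_i^2\asymp h^d$. For small $c_0$, the densities

$$p_\omega=p_0+c_0h^s\sum_i\omega_i\psi_i,\qquad\omega_i\in\{0,1\},$$

satisfy $\|\log p_\omega\|_{C^s}\le B$.

The Varshamov–Gilbert lemma selects $\exp(ch^{-d})$ of them whose pairwise differences $u$ satisfy $\int u^2\ge cc_0^2h^{2s}$. Each $u$ has supremum $O(c_0h^s)$ and Lipschitz constant $O(c_0h^{s-1})$. Using the extension of $u$ as a test function gives separations of order $h^s$ in $L_1$, hence in Hellinger distance, and $h^{s+1}$ in $W_1$.

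Gaussian noise changes this test integral by $O(c_0^2h^{2s}\sigma/h)$. The $L_1$ separation therefore persists for the densities $f^\sigma$ when $b>1$. The Kullback–Leibler divergences between the laws of the samples are at most $Cc_0^2nh^{2s}=Cc_0^2h^{-d}$, with or without noise. For small $c_0$, Fano's inequality shows that no estimator improves on the rates stated in Section 1.1, even if it knows $M$.

The lower bounds also hold within the class defined by (c), provided $A>aI$ at $p_0$. Indeed, (3.1) bounds $\int_M|\log\det A|$. Adding the strong convexity inequalities for (1.2) at two densities $p$ and $p'$ then gives

$$\|V_*(p)-V_*(p')\|^2\le C\|p-p'\|_\infty.$$

So $A>aI$ is an open condition, and it holds for every $p_\omega$ when $n$ is large. It is also satisfied in examples of every dimension. For a flat subtorus with uniform density, uniqueness of $V_*$ makes $A$ constant, hence positive definite, and (c) holds for all nearby densities.
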